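\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tcf}{\hat{\theta}_{\mathrm{CF}}}
\newcommand{\tss}{\hat{\theta}_{\mathrm{Single}}}
\newcommand{\sh}{\hat{\sigma}_{fy}}

\title{One Identity, Twice: A Short Proof of No Free Lunch\\ for Prediction-Powered Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PPI++ estimates a mean from a few true labels and many pseudo-labels, and learns from the labeled data how much weight the pseudo-labels deserve. Mani, Xu, Lipton and Oberst found the exact finite-sample variance of its cross-fit version, and deduced that learning the weight can cost more than it saves. We give a short, self-contained proof of their theorem, including the closed form of every term. The proof rests on one observation: the error of the cross-fit estimator is built from its two folds in the same way that the error of a sample covariance is built from its observations. One elementary variance identity, used at both levels, then replaces all the moment expansions of the original argument. The proof works under the weakest possible moment condition for labels and pseudo-labels of finite variance.
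\end{abstract}

\section{Introduction}
\label{sec:intro}

An analyst who wants the error rate of a model, or the frequency of a diagnosis in a set of records, can often afford only a few dozen expert labels. Automatic pseudo-labels are plentiful, but their quality is uncertain. Prediction-Powered Inference (PPI) uses the expert labels to remove the bias of the pseudo-labels \citep{ppi}. Its refinement PPI++ also uses them to choose a weight for the pseudo-labels, and asymptotically does at least as well as the average of the expert labels \citep{ppipp}.

\citet{mani} showed that this guarantee can fail in small samples. Their main theorem writes the variance of cross-fit PPI++ as the classical variance, minus a gain, plus a loss from estimating a covariance, plus a term for the dependence between folds. Their proof computes the variance of one fold and the covariance between folds separately, using four auxiliary lemmas. Evaluating the loss takes a further expansion of fourth-order sums over several pages, in which most terms cancel. Is there a proof in which these terms never appear?

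We give one by showing that \textbf{the cross-fit estimator and the sample covariance inside it have errors of the same form}. Each is an average of single terms, minus an average of products over distinct pairs. Once the variables are centered, the variance of such a statistic takes a few lines to compute. The paper is organized as follows.
\begin{itemize}
\item In Section~\ref{sec:warmup}, we state this variance identity, which is the only lemma we need.
\item In Section~\ref{sec:main}, we apply it twice to obtain the theorem of \citet{mani} together with their formula for the loss. We also show that our moment condition is necessary.
\item In Section~\ref{sec:consequences}, we recover their ``no free lunch'' criterion, their Gaussian thresholds, and their formula for the bias of PPI++ without sample splitting.
\end{itemize}

\section{Related Work}
\label{sec:related}

The closest work is \citet{mani}, to whom the variance formula and the consequences in Section~\ref{sec:consequences} are due. Theirs is the only proof of the formula that we know. \citet{song} discuss the result in a survey of PPI. Our contribution is the proof, and specifically the observation that one identity governs both the folds and the observations within a fold.

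The identity itself is classical. It is a case of the variance formula for U-statistics of degree two, and the orthogonality argument behind it is that of \citet{hoeffding}. In survey sampling, the error of the unbiased ratio estimator of \citet{hartley} has the form we study, and \citet{goodman} gave its exact variance. The variance of a sample covariance is likewise part of the classical theory of sample moments \citep{fisher}. We prove the identity from scratch and use none of these results.

Splitting the sample to remove the bias of a regression estimator has a long history in surveys \citep{mickey} and in simulation with control variates \citep{nelson,avramidis}. For Gaussian data, the cost of estimating a control variate coefficient is described by \citet{lavenberg}.

Dependence between folds has also been studied for cross-validation. \citet{kumar} write the covariance between folds as an expected product. \citet{oconnell} and \citet{pintelas} apply Hoeffding's decomposition to general learning rules, and the latter shows that with two folds only first-order interactions contribute to this covariance. The cross-term below is an instance of that phenomenon. We avoid the general decomposition by treating each fold as a single observation.

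\section{Setup and Preliminaries}
\label{sec:setup}

\textbf{Notation}: Following \citet{mani}, we write $\mu_a$ and $\sigma_a^2$ for the mean and variance of $A$, and $\sigma_{ab}=\E[AB]-\E[A]\E[B]$ for a covariance. Powers may appear in subscripts, as in $\sigma_{yf^2}=\Cov(Y,F^2)$. A bar denotes a sample average. The sample covariance of $m\ge2$ pairs is $\sh=\frac{1}{m-1}\sum_{i=1}^m(y_i-\bar y)(f_i-\bar f)$.

\medskip\noindent
\textbf{Problem Setting}: We observe $n$ independent copies of $(Y,F)$, a label and its pseudo-label, and want to estimate $\theta=\mu_y$. As in the original theorem, the unlabeled sample is infinite, so $\mu_f$ and $\sigma_f^2$ are known. The classical estimator $\bar y$ has variance $\sigma_y^2/n$. Throughout, we put
\[
U=Y-\theta,\qquad V=F-\mu_f,\qquad \lambda^*=\sigma_{fy}/\sigma_f^2,
\]
and write $u_i,v_i$ for the centered observations.

\begin{definition}[Single-Sample PPI++]
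With all statistics computed on the full labeled sample, $\tss=\bar y+\hat\lambda(\mu_f-\bar f)$, where $\hat\lambda=\sh/\sigma_f^2$.
\end{definition}

\begin{definition}[Cross-fit PPI++]\label{def:cf}
Let $n=2m$ with $m\ge2$, and split the sample into two independent folds of size $m$. Let $\bar y_i,\bar f_i,\hat\lambda_i$ be the values of $\bar y,\bar f,\sh/\sigma_f^2$ on fold $i$. Then
\[
\tcf=\tfrac12\big[\bar y_2+\hat\lambda_1(\mu_f-\bar f_2)\big]+\tfrac12\big[\bar y_1+\hat\lambda_2(\mu_f-\bar f_1)\big].
\]
\end{definition}

\begin{assumption}\label{ass:moments}
The variables $U$, $V$ and $UV$ have finite variances, and $\sigma_f^2>0$.
\end{assumption}

The finite fourth moments assumed by \citet{mani} imply these moment conditions. Under Assumption~\ref{ass:moments}, Cauchy--Schwarz shows that $U^pV^q$ is integrable for $p,q\in\{0,1,2\}$, so all the covariances below exist.

\section{Theoretical Analysis}
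\label{sec:theory}

We first state the identity, then the main theorem, and then its consequences. The whole proof of the main theorem is in Appendices~\ref{app:lemma} and~\ref{app:main}. The remaining statements are proved in Appendices~\ref{app:moments} and~\ref{app:consequences}.

\subsection{Warm Up: Singles Minus Pairs}
\label{sec:warmup}

\begin{lemma}[Pair Identity]\label{lem:pair}
Let $k\ge2$, and let $(a_i,b_i,c_i)$, $i=1,\dots,k$, be i.i.d.\ triples whose entries have mean zero and finite variance. The entries of one triple may be dependent. Put
\[
T=\frac1k\sum_i a_i-\frac1{k(k-1)}\sum_{i\ne j}b_ic_j ,
\]
where the second sum is over ordered pairs. Then
\[
\E[T]=0,\qquad \E[T\bar c]=\frac{\sigma_{ac}}{k},\qquad
\E[T^2]=\frac{\sigma_a^2}{k}+\frac{\sigma_b^2\sigma_c^2+\sigma_{bc}^2}{k(k-1)} .
\]
\end{lemma}

The reason is that a product $b_ic_j$ is uncorrelated with every term of $T$ except itself and its mirror image $b_jc_i$. These two account for $\sigma_b^2\sigma_c^2$ and $\sigma_{bc}^2$.

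\subsection{Exact Variance of Cross-fit PPI++}
\label{sec:main}

The next statement combines the main theorem of \citet[Section~4.2]{mani} with their lemma on the covariance estimation error.

\begin{theorem}[Variance of Cross-fit PPI++]\label{thm:main}
Under Assumption~\ref{ass:moments}, $\tcf$ is unbiased and
\begin{equation}\label{eq:main}
\Var(\tcf)=\frac{\sigma_y^2}{n}
-\underbrace{\frac{\sigma_{fy}^2}{n\sigma_f^2}}_{\text{gain}}
+\underbrace{\frac{\E[(\sh-\sigma_{fy})^2]}{n\sigma_f^2}}_{\text{loss}}
+\underbrace{\frac{2(\sigma_{yf^2}-2\sigma_{fy}\mu_f)^2}{n^2\sigma_f^4}}_{\text{cross-term}} .
\end{equation}
Here $\sh$ is computed on one fold of $m=n/2$ observations, and
\begin{equation}\label{eq:cov}
\E[(\sh-\sigma_{fy})^2]=\frac{\Var(UV)}{m}+\frac{\sigma_y^2\sigma_f^2+\sigma_{fy}^2}{m(m-1)} .
\end{equation}
\end{theorem}

The proof consists of two substitutions into Lemma~\ref{lem:pair}.
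\begin{center}
\begin{tabular}{lccccc}
\toprule
Independent units & $k$ & $a$ & $b$ & $c$ & $T$\\
\midrule
Observations in a fold & $m$ & $UV-\sigma_{fy}$ & $U$ & $V$ & $\sh-\sigma_{fy}$\\
The two folds & $2$ & $\bar u-\lambda^*\bar v$ & $\hat\lambda-\lambda^*$ & $\bar v$ & $\tcf-\theta$\\
\bottomrule
\end{tabular}
\end{center}
The first row gives \eqref{eq:cov} and the second gives \eqref{eq:main}. The entries $b$ and $c$ of the second row are $T/\sigma_f^2$ and $\bar c$ of the first, so the first application supplies all the moments of $\hat\lambda$ that the second needs.

Substituting \eqref{eq:cov} into \eqref{eq:main} gives the variance in closed form. \citet{mani} write \eqref{eq:cov} in uncentered moments, and we verify that the two forms agree at the end of Appendix~\ref{app:main}. The condition on $UV$ excludes only cases in which the variance and the loss are both infinite.

\begin{proposition}[Necessity of the Moment Condition]\label{prop:moments}
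Suppose that $\sigma_y^2<\infty$, $0<\sigma_f^2<\infty$ and $\E[U^2V^2]=\infty$. Then $\Var(\tcf)=\E[(\sh-\sigma_{fy})^2]=\infty$.
\end{proposition}

\subsection{No Free Lunch and Single-Sample PPI++}
\label{sec:consequences}

We keep Assumption~\ref{ass:moments}. Since the cross-term in \eqref{eq:main} is nonnegative, the following is immediate.

\begin{corollary}[No Free Lunch]
If $\E[(\sh-\sigma_{fy})^2]>\sigma_{fy}^2$, then $\Var(\tcf)>\sigma_y^2/n$.
\end{corollary}

The first row of the table also gives the bias of the estimator that does not split the sample.

\begin{corollary}[Single-Sample Bias]\label{cor:bias}
For $n\ge2$, $\E[\tss]-\theta=(2\sigma_{fy}\mu_f-\sigma_{yf^2})/(n\sigma_f^2)$.
\end{corollary}

For Gaussian data, the comparison with the classical estimator depends only on the sample size and the correlation $\rho=\sigma_{fy}/(\sigma_y\sigma_f)$.

\begin{corollary}[Gaussian and Independent Labels]\label{cor:gauss}
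Let $(Y,F)$ be jointly Gaussian with $\sigma_y>0$. Put $k=n/2$ if $\hat\theta=\tcf$, and $k=n$ if $\hat\theta=\tss$. Then
\begin{equation}\label{eq:gauss}
\Var(\hat\theta)=\frac{\sigma_y^2}{n}\left(1+\frac{1-(k-2)\rho^2}{k-1}\right),
\end{equation}
so $\hat\theta$ has smaller variance than the classical estimator if and only if $(k-2)\rho^2>1$. For $\tcf$, formula \eqref{eq:gauss} also holds, with $\rho=0$, whenever $Y$ and $F$ are independent.
\end{corollary}

\section{Numerical Example}
\label{sec:example}

A small case with a nonzero cross-term can be checked by hand. Take $n=4$, and let $Y=F$ be Bernoulli with mean $1/3$. A fold contains $0$, $1$ or $2$ ones with probabilities $4/9$, $4/9$ and $1/9$, and its weight $\hat\lambda$ is then $0$, $9/4$ or $0$. Definition~\ref{def:cf} gives the following distribution of the error.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
Ones in the two folds (unordered) & $0,0$ & $0,1$ & $0,2$ & $1,1$ & $1,2$ & $2,2$\\
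\midrule
$81\times$ probability & $16$ & $32$ & $8$ & $16$ & $8$ & $1$\\
$24\times(\tcf-\theta)$ & $-8$ & $7$ & $4$ & $-5$ & $-8$ & $16$\\
\bottomrule
\end{tabular}
\end{center}
The error has mean zero and variance $3888/(81\cdot24^2)=1/12$. The four terms of \eqref{eq:main} give the same value, $\frac1{18}-\frac1{18}+\frac5{72}+\frac1{72}=\frac1{12}$.

\section{Discussion}
\label{sec:discussion}

\textbf{A Note on the Simplification}: The proof centers twice. Centering the observations makes the pair products orthogonal, up to mirror images. This removes the third- and fourth-order expansions in Appendices~A.2 and~A.8 of \citet{mani}. Centering the weight at $\lambda^*$ turns the estimator into another instance of the same statistic. This removes the separate calculations of unbiasedness, single-fold variance and between-fold covariance in their Appendices~A.3 and~A.5. Their factorization of the between-fold covariance survives as the mirror-image term of Lemma~\ref{lem:pair}.

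\medskip\noindent
\textbf{A Note on Other Weights}: The second substitution does not depend on how the weight is fitted. Let $\hat\lambda$ be any square-integrable function of a fold, such as a weight clipped to $[0,1]$, and use the same rule on both folds. Replacing $\lambda^*$ by $\lambda_0=\E[\hat\lambda]$ in that substitution gives
\[
\Var(\tcf)=\frac{\Var(Y-\lambda_0F)+\sigma_f^2\Var(\hat\lambda)}{n}+\frac12\Cov(\hat\lambda_1,\bar f_1)^2 .
\]

\noindent
\textbf{A Note on Scope}: Like the original theorem, Theorem~\ref{thm:main} takes $\mu_f$ and $\sigma_f^2$ as known. We do not revisit the separate results of \citet{mani} on Gaussian data with a finite unlabeled sample, or on plug-in variance estimates.

\begin{thebibliography}{99}

\bibitem[Angelopoulos et~al.(2023a)]{ppi}
A.~N. Angelopoulos, S.~Bates, C.~Fannjiang, M.~I. Jordan, and T.~Zrnic.
Prediction-powered inference. \emph{Science}, 382:669--674, 2023.

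\bibitem[Angelopoulos et~al.(2023b)]{ppipp}
A.~N. Angelopoulos, J.~C. Duchi, and T.~Zrnic.
PPI++: Efficient prediction-powered inference. arXiv:2311.01453, 2023.

\bibitem[Avramidis and Wilson(1993)]{avramidis}
A.~N. Avramidis and J.~R. Wilson.
A splitting scheme for control variates. \emph{Operations Research Letters}, 14:187--198, 1993.

\bibitem[Fisher(1930)]{fisher}
R.~A. Fisher.
Moments and product moments of sampling distributions. \emph{Proceedings of the London Mathematical Society} (2), 30:199--238, 1930.

\bibitem[Goodman and Hartley(1958)]{goodman}
L.~A. Goodman and H.~O. Hartley.
The precision of unbiased ratio-type estimators. \emph{Journal of the American Statistical Association}, 53:491--508, 1958.

\bibitem[Hartley and Ross(1954)]{hartley}
H.~O. Hartley and A.~Ross.
Unbiased ratio estimators. \emph{Nature}, 174:270--271, 1954.

\bibitem[Hoeffding(1948)]{hoeffding}
W.~Hoeffding.
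A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19:293--325, 1948.

\bibitem[Kumar et~al.(2013)]{kumar}
R.~Kumar, D.~Lokshtanov, S.~Vassilvitskii, and A.~Vattani.
Near-optimal bounds for cross-validation via loss stability. In \emph{ICML}, PMLR 28(1):27--35, 2013.

\bibitem[Lavenberg and Welch(1981)]{lavenberg}
S.~S. Lavenberg and P.~D. Welch.
A perspective on the use of control variables to increase the efficiency of Monte Carlo simulations. \emph{Management Science}, 27:322--335, 1981.

\bibitem[Mani et~al.(2026)]{mani}
P.~Mani, P.~Xu, Z.~Lipton, and M.~Oberst.
No free lunch: Non-asymptotic analysis of prediction-powered inference. In \emph{ICML}, 2026. arXiv:2505.20178, first posted May 2025.

\bibitem[Mickey(1959)]{mickey}
M.~R. Mickey.
Some finite population unbiased ratio and regression estimators. \emph{Journal of the American Statistical Association}, 54:594--612, 1959.

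\bibitem[Nelson(1990)]{nelson}
B.~L. Nelson.
Control variate remedies. \emph{Operations Research}, 38:974--992, 1990.

\bibitem[O'Connell and Speiser(2026)]{oconnell}
N.~S. O'Connell and J.~L. Speiser.
A theory of cross-validation variance. arXiv:2611.14463, 2026.

\bibitem[Pintelas(2027)]{pintelas}
E.~Pintelas.
The variance of cross-validation in the proportional regime: Exact laws and critical learners. arXiv:2612.41595, 2027.

\bibitem[Song et~al.(2026)]{song}
Y.~Song, D.~M. Kluger, H.~Parikh, and T.~Gu.
Demystifying prediction powered inference. arXiv:2601.20819, 2026.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:pair}: The Pair Identity}
\label{app:lemma}

\begin{proof}
Fix $i\ne j$. By independence, $b_ic_j$ is square-integrable. If a square-integrable function $W$ of the triples does not involve triple $i$, then $\E[b_ic_jW]=\E[b_i]\,\E[c_jW]=0$. The same holds if $W$ does not involve triple $j$. So $b_ic_j$ is orthogonal to constants, to every $a_l$ and $c_l$, and to every product in $T$ except itself and $b_jc_i$. For these two,
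\[
\E[(b_ic_j)^2]=\sigma_b^2\sigma_c^2,\qquad \E[(b_ic_j)(b_jc_i)]=\sigma_{bc}^2 .
\]
Hence $\E[T]=\E[\bar a]=0$ and $\E[T\bar c]=\E[\bar a\bar c]=\sigma_{ac}/k$. Finally, $\E[T^2]$ equals $\E[\bar a^2]=\sigma_a^2/k$ plus one term $(\sigma_b^2\sigma_c^2+\sigma_{bc}^2)/(k(k-1))^2$ for each of the $k(k-1)$ products.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Variance of Cross-fit PPI++}
\label{app:main}

\begin{proof}
\textbf{Within a fold.} Put $\delta=\sh-\sigma_{fy}$. Centering does not change a sample covariance, so $(m-1)\sh=\sum_iu_iv_i-\frac1m\sum_{i,j}u_iv_j$. Collecting the terms with $i=j$ gives
\begin{equation}\label{eq:within}
\delta=\frac1m\sum_i(u_iv_i-\sigma_{fy})-\frac1{m(m-1)}\sum_{i\ne j}u_iv_j .
\end{equation}
Lemma~\ref{lem:pair}, with $k=m$ and $(a,b,c)=(UV-\sigma_{fy},\,U,\,V)$, gives \eqref{eq:cov} and
\begin{equation}\label{eq:kappa}
\E[\delta]=0,\qquad \E[\delta\bar v]=\kappa/m,
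\end{equation}
where $\kappa=\E[UV^2]=\Cov(Y,F^2-2\mu_fF)=\sigma_{yf^2}-2\sigma_{fy}\mu_f$.

\medskip\noindent
\textbf{Across the folds.} Now let $i,j\in\{1,2\}$ index folds. Since $\hat\lambda_i=\lambda^*+\delta_i/\sigma_f^2$, Definition~\ref{def:cf} reads
\begin{equation}\label{eq:across}
\tcf-\theta=\frac12\sum_i(\bar u_i-\lambda^*\bar v_i)-\frac12\sum_{i\ne j}\frac{\delta_i}{\sigma_f^2}\,\bar v_j .
\end{equation}
The folds give two i.i.d.\ copies of $(a,b,c)=(\bar u-\lambda^*\bar v,\ \delta/\sigma_f^2,\ \bar v)$, whose entries have mean zero and finite variance by the first step. Lemma~\ref{lem:pair}, with $k=2$, shows that $\tcf$ is unbiased and that
\[
\Var(\tcf)=\frac12\left[\frac{\Var(U-\lambda^*V)}{m}+\frac{\E[\delta^2]}{\sigma_f^4}\cdot\frac{\sigma_f^2}{m}+\Big(\frac{\kappa}{m\sigma_f^2}\Big)^2\right].
\]
This is \eqref{eq:main}, because $\Var(U-\lambda^*V)=\sigma_y^2-\sigma_{fy}^2/\sigma_f^2$ and $m=n/2$.
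\end{proof}

\noindent
\textbf{The uncentered form.} To compare with \citet{mani}, insert $\Var(UV)=\Cov(U^2,V^2)+\sigma_y^2\sigma_f^2-\sigma_{fy}^2$ into \eqref{eq:cov}, and expand $\Cov(U^2,V^2)=\Cov(Y^2-2\mu_yY,\ F^2-2\mu_fF)$ by bilinearity. The result is their expression,
\[
\E[\delta^2]=\frac{\sigma_{f^2y^2}}{m}+\frac{\sigma_f^2\sigma_y^2}{m-1}-\frac{(m-2)\sigma_{fy}^2}{m(m-1)}
-\frac2m\big[\sigma_{y^2f}\mu_f+\sigma_{f^2y}\mu_y-2\sigma_{fy}\mu_f\mu_y\big].
\]

\subsection{Proof of Proposition~\ref{prop:moments}: Necessity of the Moment Condition}
\label{app:moments}

\begin{proof}
Equations \eqref{eq:within} and \eqref{eq:across} are algebraic, so they still hold, and they show that $\delta$ and $\tcf$ are integrable. Let $(u,v)$ be the first centered observation of fold 1. With all other observations fixed, each of $\delta_1$ and $\tcf$ equals $\gamma uv$ plus an affine function of $(u,v)$. The coefficient is $\gamma=1/m$ for $\delta_1$, and $\gamma=-\bar v_2/(n\sigma_f^2)$ for $\tcf$.

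The affine part is square-integrable and $uv$ is not, so the conditional second moment is infinite whenever $\gamma\ne0$. This event has positive probability in both cases, because $\Var(\bar v_2)=\sigma_f^2/m>0$. Both second moments are therefore infinite.
\end{proof}

\subsection{Proofs for Section~\ref{sec:consequences}}
\label{app:consequences}

Equations \eqref{eq:cov} and \eqref{eq:kappa} were proved for any sample size $m\ge2$. They therefore apply to the full sample, on which
\begin{equation}\label{eq:single}
\tss-\theta=(\bar u-\lambda^*\bar v)-\delta\bar v/\sigma_f^2 .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:bias}]
By \eqref{eq:kappa} with $m=n$, the mean of \eqref{eq:single} is $-\kappa/(n\sigma_f^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
In both the independent and the Gaussian case,
\[
\kappa=0,\qquad \Var(UV)=\sigma_y^2\sigma_f^2(1+\rho^2).
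\]
Under independence, this follows by factoring the expectations. In the Gaussian case, $\kappa=0$ by the symmetry $(U,V)\mapsto(-U,-V)$. Also $R=U-\lambda^*V$ is independent of $V$, so
\[
\Var(UV)=\Var(\lambda^*V^2)+\Var(RV)=2\sigma_{fy}^2+(\sigma_y^2\sigma_f^2-\sigma_{fy}^2),
\]
as claimed. Thus \eqref{eq:cov}, on $k$ observations, becomes $\E[\delta^2]=\sigma_y^2\sigma_f^2(1+\rho^2)/(k-1)$, and \eqref{eq:gauss} is equivalent to
\[
\Var(\hat\theta)=\frac{\sigma_y^2(1-\rho^2)}{n}+\frac{\E[\delta^2]}{n\sigma_f^2}.
\]
For $\tcf$, this is \eqref{eq:main} with $\kappa=0$. For $\tss$ with Gaussian data, the deviations $(u_i-\bar u,\,v_i-\bar v)_{i\le n}$ and the means $(\bar u,\bar v)$ are jointly Gaussian and uncorrelated. So $\delta$, a mean-zero function of the deviations, is independent of $(\bar u,\bar v)$. The two terms of \eqref{eq:single} are then uncorrelated, and their variances are the two terms in the last display.
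\end{proof}

\end{document}
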